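# A Square-Root Law for Graphical Model Selection in Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact recovery of the conditional independence graph of a stationary Gaussian time series with $p$ components, correlation width $M$, and $s$ edges of strength at least $\rho$. The guarantee of Jung, Hannak and Görtz for the graphical LASSO asks for order $s^2M^2\rho^{-2}\log p$ samples. We give a polynomial-time method that needs only

$$\frac{\log p+\sqrt{M\log p}}{\rho^2}+\frac{\sqrt d\,M^{3/4}}{\rho}+M\min\{d,\sqrt s\}$$

samples, up to a factor polylogarithmic in $sM/\rho$. Here $d\le\min\{s,\rho^{-2}\}$ is the maximum degree. We also prove that all three terms are necessary, up to a factor of the same kind, when $\rho$ is small and $M$ is at most polynomial in $1/\rho$.

## 1. Introduction

We ask how many consecutive samples $x[1],\dots,x[N]$ of a stationary Gaussian vector process are needed to identify its conditional independence graph (CIG). Jung, Hannak and Görtz [1] approached this graphical model selection (GMS) problem with a graphical LASSO in the frequency domain. For a process with bounded spectrum and a lag window of width $M$, their main result guarantees recovery with probability $1-\delta$ if

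$$N\gtrsim s^2M^2\rho^{-2}\log(Np/\delta).\tag{1}$$

Other nonparametric methods use neighborhood regression [2, 3], regularized inversion at each frequency [4–6], or penalized likelihoods across frequencies or lags [7, 8]. To our knowledge, their recovery guarantees all pass through an estimate of the spectral precision entries, or of the regression filters, with error below the edge strength. At correlation width $M$ this calls for at least order $M/\rho^2$ samples. An information-theoretic necessary condition was given in [9].

We show that (1) can be replaced by the expression in the abstract (Theorem 3.6), and we prove a matching lower bound (Theorem 4.1). The logarithmic gap between the two does not involve $p$. The gain over (1) is at least $s^2M$, up to logarithms.

If only the number of edges is restricted and $s\le\rho^{-2}$, the optimal cost of sparsity is $\sqrt s\,(M^{3/4}/\rho+M)$. For example, when $M=s=\rho^{-2}$, the optimal sample size is $s^{7/4}$ up to logarithms, whereas (1) is $s^5$. In this example the graph is recovered from fewer samples than the $s^2$ coefficients in the regression of a single hub on its neighbors.

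Several ingredients have earlier sources. Testing independence through squared cross-correlations is classical [10], and the shape $\log p+\sqrt{M\log p}$ is known from group variable selection [11]. Kong and Valiant [12] used unbiased estimates of matrix polynomials to estimate functionals of an inverse covariance from few samples. Our inversion is a stochastic Neumann iteration as in [13]. Greedy neighborhood selection appears in [14], and Tandon and Ravikumar [15] recover the edges of hubs from their low-degree endpoints. The lower bounds use the second moment method [16] and the Fourier method for random walks on groups [17]. Additional regimes caused by nuisance parameters also occur in discrete conditional independence testing [18].

*Notation.* We write $[n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the cardinality of a set. The operator norm is $\|\cdot\|_{\rm op}$, and $\|\cdot\|_\infty$ is the largest modulus of an entry. The $i$th column of $X$ is $X_i$, and $e_i$ is a unit vector. By $S_{\mathcal A}^{-1}$ we mean the inverse of the $\mathcal A\times\mathcal A$ submatrix of $S$, padded with zeros.

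A function of frequency is sampled as $X[f]=X((f-1)/F)$, $f\in[F]$. For such sequences,

$$\langle X,Y\rangle=\frac1F\sum_{f\in[F]}\operatorname{tr}(X[f]^HY[f]),\qquad \|X\|^2=\langle X,X\rangle .$$

Products of sequences are taken at each frequency. Unless stated otherwise, $C,c>0$ depend only on the constant $U$ below.

## 2. Problem Formulation

Let $x[t]\in\mathbb R^p$ be a zero-mean stationary Gaussian process with summable autocorrelation function (ACF) $R[m]=\mathrm E\{x[m]x[0]^T\}$. We assume that its spectral density matrix (SDM) satisfies, for some $U>1$,

$$I\preceq S(\theta):=\sum_mR[m]e^{-2\pi\mathrm im\theta}\preceq UI.\tag{2}$$

The covariance matrix of any finite set of samples then obeys the same bounds.

Put $K=S^{-1}$. A pair $\{i,j\}$ belongs to the edge set $\mathcal E$ of the CIG exactly when $K_{ij}(\theta)$ is not identically zero [19]. Let $\mathcal N_i$ be the neighborhood of node $i$.

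**Assumption 2.1.** Every edge satisfies $\|K_{ij}\|\ge\rho$, where $0<\rho\le1$.

**Assumption 2.2.** The CIG has at most $s$ edges and maximum degree at most $d$.

Since $\sum_j\|K_{ij}\|^2\le1$, we may and do take $1\le d\le\min\{s,\rho^{-2},p-1\}$. The largest such $d$ imposes no degree restriction and gives the sparsity model of [1].

**Assumption 2.3.** For an integer $M\ge1$, we have $F>2M$ and

$$\sum_{|m|>M}\|R[m]\|_\infty\le\frac{\rho}{200\,s\sqrt U}.$$

For a window supported on $[-M,M]$, the ACF moment condition in [1] bounds this same sum by $\phi\rho/(384s(2U+1)^2)$. With $\phi=1$, the value of the compatibility constant that [1] gives for general processes satisfying (2), that condition is stronger than ours. The requirement $F>2M$ says that the grid resolves the window.

The parameters $U,\rho,s,d,M$ are known. For an error probability $\delta\le1/4$, define

$$k=\min\{d,\lceil\sqrt s\rceil\},\qquad \ell=\log\frac p\delta,\qquad L=\log\frac{2sM}{\rho\delta},$$

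$$\Psi=\frac{\sqrt M}{\rho^2}+\frac{\sqrt d\,M^{3/4}}{\rho}+kM .$$

Note that $k^2\ge d$ and $\Psi\le3M/\rho^2$.

## 3. Blockwise Model Selection for Time Series

The method first discards isolated nodes. It then finds the neighborhoods of all nodes of degree at most $k$. At most $2k$ hubs remain, and the edges among them are tested using the known neighborhoods of the other nodes.

### 3.1 Estimating edge strengths

A *block of length* $n\ge2M$ consists of $n+2M$ consecutive samples, relabeled $y[1-M],\dots,y[n+M]$. Successive blocks are separated by $M$ unused samples. Each block gives the estimate

$$\widehat S(\theta)=\sum_{|m|\le M}\widehat R[m]e^{-2\pi\mathrm im\theta},\qquad \widehat R[m]=\frac1n\sum_{t=1}^ny[t+m]y[t]^T.\tag{3}$$

Its mean is the truncated SDM $\bar S(\theta)=\sum_{|m|\le M}R[m]e^{-2\pi\mathrm im\theta}$.

Suppose that a set $\mathcal A_l\ni l$ is given for each node $l$ of some set $\mathcal L$. Let $I_{\mathcal L}$ have columns $e_l$, $l\in\mathcal L$, and let $\mathcal P$ zero the entries of column $l$ outside $\mathcal A_l$. We estimate the columns $S_{\mathcal A_l}^{-1}e_l$ by the last iterate of

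$$X^{(0)}=0,\qquad X^{(q)}=X^{(q-1)}+\eta\,\mathcal P\big(I_{\mathcal L}-\widehat S^{(q)}X^{(q-1)}\big),\quad q\in[T].\tag{4}$$

Here $\eta=1/(2U)$, and each $\widehat S^{(q)}$ comes from a new block. Write $\hat u(i,\mathcal A)$ for the output with a single column $i$ and support $\mathcal A$.

We use three statistics $\hat g$, each with a target $g$. In (b) and (c), $\widehat S$ comes from one further block, taken last.

**(a)** $\hat g=e_j^T\hat u(i,\mathcal A)$, with target $g=e_j^TS_{\mathcal A}^{-1}e_i$.

**(b)** $\hat g=e_j^T\widehat S\,\hat u(i,\mathcal A)$, with target $g=e_j^TSS_{\mathcal A}^{-1}e_i$.

**(c)** Suppose that the non-isolated nodes are split into sets $\mathcal H$ and $\mathcal L$, and that $\mathcal N_l$ is known for $l\in\mathcal L$. For $i,j\in\mathcal H$, compute $\hat v=\hat u(i,\mathcal H)$. Then run (4) on new blocks with $\mathcal A_l=\mathcal N_l\cup\{l\}$, and put $\hat b=I_{\mathcal L}(X^{(T)})^He_j$. The statistic is

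$$\hat g=\hat v^H(e_j-\widehat S\hat b),\qquad\text{with target } g=K_{ij}.$$

The error $\|\hat g-g\|$ may be far larger than $\rho$, so we estimate only the number $\|g\|$. To *measure* a statistic, compute two successive copies $\hat g,\hat g'$ and form $(\max\{\operatorname{Re}\langle\hat g,\hat g'\rangle,0\})^{1/2}$. Repeat this $J$ times on new blocks and take the median.

### 3.2 Implementation

Set $Q=\lceil3U\log(2/\rho)\rceil$ and $\kappa=1+kQ$. With suitable constants, and rounding up, let

$$T=CL,\quad J=CL,\quad n=CL^2\Psi,\quad n_0=C\Big(\frac{\ell+\sqrt{M\ell}}{\rho^2}+ML^2\Big).$$

**Algorithm 1.** Steps 2–4 use blocks of length $n$. Each round of measurements uses new blocks, which are shared by all pairs $(i,j)$ in that round.

**Step 1:** Compute $\widehat S,\widehat S'$ from two blocks of length $n_0$. Keep node $i$ if, for some $j\ne i$,

$$\max_{a\in[8M]}\Big|\widehat S_{ij}\Big(\frac a{8M}\Big)\Big|\le2U,\qquad \langle\widehat S_{ij},\widehat S'_{ij}\rangle>t_{ij}:=\frac{\rho^2}8+C_1\|\widehat S_{ij}\|\sqrt{\frac\ell{n_0}}.\tag{5}$$

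Declare the other nodes isolated and discard them.

**Step 2:** For each remaining $i$, start from $\mathcal A_i=\{i\}$ and perform $Q$ rounds. In each round, measure (b) for all $j\notin\mathcal A_i$, and add the $k$ nodes with the largest values (all nodes, if fewer remain).

**Step 3:** Measure (b) again for $j\notin\mathcal A_i$. Put $i$ in $\mathcal H$ if some value exceeds $\rho/2$, and in $\mathcal L$ otherwise. For $i\in\mathcal L$ and $j\in\mathcal A_i\setminus\{i\}$, measure (a) and declare an edge if the value exceeds $\rho/2$.

**Step 4:** Using these neighborhoods, measure (c) for distinct $i,j\in\mathcal H$. Declare an edge if the value exceeds $\rho/2$.

The number of arithmetic operations is polynomial in $p,N,F$.

### 3.3 Performance Analysis

Let $\mathcal V$ be the set of non-isolated nodes, so $|\mathcal V|\le2s$. Isolated components are independent of all others, and therefore $K$ and $S$ remain inverses after restriction to $\mathcal V$.

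Put $\varepsilon=\rho/(100\sqrt U)$ and $\Delta=S-\bar S$. After restriction to any set of at most $2s$ nodes, Assumption 2.3 gives

$$\sum_{|m|>M}|R[m]|\le\varepsilon,\qquad |\Delta(\theta)|\le\varepsilon.\tag{6}$$

We call an event *negligible* if its probability is at most $e^{-aL}$, where $a$ can be made any constant by enlarging the constants in the statement. We will discard at most $C(sML)^C$ such events, so their total probability can be kept below $\delta/2$.

*Quadratic forms.* For any coefficient matrices $G_m$, we can write $\sum_{|m|\le M}\operatorname{tr}(G_m^T\widehat R[m])=y^TAy$. The matrix $A$ is a zero-padded section of a block Toeplitz operator, and

$$|A|^2=\frac1n\sum_m|G_m|^2,\qquad \|A\|_{\rm op}\le\frac1n\sup_\theta\Big\|\sum_mG_me^{-2\pi\mathrm im\theta}\Big\|_{\rm op}.\tag{7}$$

Let $y$ be any zero-mean Gaussian vector with covariance at most $UI$. Then $\operatorname{Var}(y^TAy)\le C|A|^2$. The Hanson–Wright inequality [20] gives, with probability at least $1-4e^{-z}$,

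$$|y^TAy-\mathrm E\,y^TAy|\le C\big(|A|\sqrt z+\|A\|_{\rm op}z\big).\tag{8}$$

By Bernstein's derivative inequality, the supremum of a trigonometric polynomial of degree $M$ is at most twice its maximum on $8M$ equispaced points. Hence, for $n\ge ML$ and outside a negligible event,

$$\sup_\theta|\widehat S_{ij}(\theta)-\mathrm E\widehat S_{ij}(\theta)|\le C\sqrt{ML/n}.\tag{9}$$

This does not require $y$ to be stationary.

*Dependence between blocks.* Restrict the process to a fixed set of at most $2s$ nodes. Let $\mathcal F$ be generated by the earlier blocks, and decompose the current block as $y=\mu+w$ with $\mu=\mathrm E\{y|\mathcal F\}$. Then $w$ is independent of $\mathcal F$, with covariance at most $UI$. We claim that

$$\operatorname{Cov}(\mu)\preceq I\otimes P\quad\text{for some }P\succeq0\text{ with }\operatorname{tr}P\le\varepsilon^2.\tag{10}$$

Let $\Gamma$ be the cross-covariance of the earlier blocks with $y$. The earlier blocks have covariance at least $I$, so $\operatorname{Cov}(\mu)\preceq\Gamma^T\Gamma$. Only lags $|m|>M$ occur in $\Gamma$. By the triangle inequality, Cauchy–Schwarz and (6),

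$$|\Gamma v|^2\le\Big(\sum_{|m|>M}\Big(\sum_t|R[m]^Tv[t]|^2\Big)^{1/2}\Big)^2\le\sum_tv[t]^TPv[t],$$

where $P=\varepsilon\sum_{|m|>M}R[m]R[m]^T/|R[m]|$, with zero terms omitted. This proves (10).

**Lemma 3.1.** Outside negligible events and an event of probability $\delta/2$, Step 1 keeps exactly $\mathcal V$.

*Proof.* Fix $i\ne j$, restrict to these two nodes, and condition on the first block. Put $g=\widehat S_{ij}$ and write $\langle g,\widehat S'_{ij}\rangle=y^TAy$. If the first condition in (5) holds, then (7) gives $|A|=\|g\|/\sqrt{n_0}$ and $\|A\|_{\rm op}\le4U/n_0$.

Each of the following bounds holds with probability at least $1-e^{-a\ell}$, for a constant $a$ as large as needed. By (8) and (10), $|\mu|^2\le3n_0\varepsilon^2$, and consequently

$$|\mu^TA\mu|+|\operatorname{tr}(A\operatorname{Cov}\mu)|\le20U\varepsilon^2=\rho^2/500.$$

The conditionally Gaussian term $w^T(A+A^T)\mu$ has modulus at most $C\varepsilon\sqrt{\ell/n_0}$. Apply (8) to $w^TAw$, and choose $C_1$ and then $n_0$ large. For all pairs satisfying the first condition in (5), we obtain

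$$|\langle g,\widehat S'_{ij}\rangle-\langle g,\bar S_{ij}\rangle|\le t_{ij}.\tag{11}$$

An isolated node has $\bar S_{ij}=0$ and is therefore discarded.

Now let $i\in\mathcal V$. Lemma 3.5 below, which is deterministic, applied with $\mathcal A=\{i\}$ gives a neighbor $j$ with $\|S_{ji}/S_{ii}\|\ge\rho$. Thus $\|\bar S_{ij}\|\ge0.99\rho$. Put $\xi=g-\bar S_{ij}$. By (9), the first condition in (5) holds. By (8),

$$|\langle\xi,\bar S_{ij}\rangle|\le C\big(\|\bar S_{ij}\|\sqrt{\ell/n_0}+\ell/n_0\big).$$

To bound $\|\xi\|$, let $\mathcal K$ be the symmetric convex body of trigonometric polynomials $h$ with real coefficients, degree at most $M$, $\|h\|\le1$ and $\sup|h|\le\sqrt L$. It has a $1/2$-net of size $5^{2M+1}$ in its own norm. Apply (8) on this net with $z=C(M+\min\{\ell,L\})$, which also allows a union bound over $i\in\mathcal V$. Since $Lz\le Cn_0$,

$$\sup_{h\in\mathcal K}|\langle h,\xi\rangle|\le C\sqrt{(M+\ell)/n_0}.$$

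If $\xi/\|\xi\|\in\mathcal K$, this bounds $\|\xi\|$. Otherwise $\|\xi\|\le\sup|\xi|/\sqrt L$, and (9) gives the same bound. It follows that

$$\langle g,\bar S_{ij}\rangle-2t_{ij}\ge\|\bar S_{ij}\|^2-\frac{\rho^2}4-C\|\bar S_{ij}\|\sqrt{\frac\ell{n_0}}-C\frac{\ell+\sqrt{M\ell}}{n_0}>0.$$

By (11), node $i$ is kept. ∎

From now on we analyze Steps 2–4 run on the fixed set $\mathcal V$, and restrict all matrices to it.

*Propagating errors.* Put $\omega=M^{-1}+\rho^4$. We say that a random scalar, vector or matrix sequence $\xi$ has *size $\tau$ given $\mathcal F$* if, for every deterministic sequence $h$ and every $f$,

$$\mathrm E\{|\operatorname{tr}(h[f]^H\xi[f])|^2\mid\mathcal F\}\le\tau^2|h[f]|^2,\qquad \mathrm E\{|\langle h,\xi\rangle|^2\mid\mathcal F\}\le\omega\tau^2\|h\|^2 .$$

The second bound records the gain from averaging over frequency. Both bounds extend to $\mathcal F$-measurable $h$, and both pass to smaller $\sigma$-fields. We use three rules.

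**(R1)** Sizes add under sums, and $\xi^H$ has the same size as $\xi$. Applying at each frequency an $\mathcal F$-measurable linear map of norm at most $a$ multiplies the size by $a$.

**(R2)** Let $\xi$ have size $\tau$ given $\mathcal F'\supseteq\mathcal F$. Let $Y$ be $\mathcal F'$-measurable, with $\mathrm E\{|Y[f]z|^2|\mathcal F\}\le a^2|z|^2$ for all $f,z$. Then $\xi Y$ has size $a\tau$ given $\mathcal F$. Indeed, testing $\xi Y$ against $h$ is the same as testing $\xi$ against $hY^H$.

**(R3)** Let $\xi$ have size $\tau$, with column $l$ supported on an $\mathcal F$-measurable set $\mathcal A_l$ of at most $a$ rows. Testing one row at a time gives

$$\mathrm E\{|\xi[f]z|^2\mid\mathcal F\}\le\tau^2\sum_i\sum_{l:\,i\in\mathcal A_l}|z_l|^2\le a\tau^2|z|^2 .$$

Set $\sigma^2=c_0M/(L\Psi)$ with a small constant $c_0$. Constants are chosen in the order $c_0$, then $T$ and $J$, then $n$. Since $\kappa\le CkL$ and $k^2\ge d$,

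$$\sigma\sqrt\kappa\le\tfrac14,\qquad \sigma^2+d\sigma^4\le2c_0\min\{1,\rho^2\sqrt M\}.\tag{12}$$

**Lemma 3.2.** Let $\mathcal F$ be generated by the earlier blocks. Outside a negligible event in $\mathcal F$, the error $\widehat S-\bar S$ has size $\sigma$ given $\mathcal F$.

*Proof.* The claim is invariant under orthogonal changes of coordinates, so take $P=\operatorname{diag}(\lambda_a)$ in (10). The components of $\mu$ are then $\mu_a=\sqrt{\lambda_a}\,\nu_a$, where $\operatorname{Cov}(\nu)\preceq I$ and $\sum_a\lambda_a\le\varepsilon^2$.

The conditional bias $\mathrm E\{\widehat S|\mathcal F\}-\bar S$ equals (3) evaluated at $\mu$, minus its expectation. Applying (9) to $\nu$ and summing over entries gives

$$\sup_\theta|\mathrm E\{\widehat S(\theta)|\mathcal F\}-\bar S(\theta)|^2\le C\varepsilon^4ML/n.\tag{13}$$

Let $v$ be $\nu_a$ or its restriction to the times $[n]$, extended by zero. For a filter $g$ supported on $|m|\le M$,

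$$|g*v|^2=\int_0^1|g(\theta)|^2c_v(\theta)\,d\theta,\qquad c_v(\theta)=\sum_{|m|\le2M}e^{-2\pi\mathrm im\theta}\sum_tv[t+m]v[t].$$

The expectation is at most $2n\sum_m|g[m]|^2$. The argument for (9) gives $\sup|c_v-\mathrm Ec_v|\le Cn$ outside a negligible event. Hence $|g*v|^2\le Cn\sum_m|g[m]|^2$, simultaneously for all such $g$.

For $A$ as in (7), each node component of $A\mu$ or $A^T\mu$ has the form $n^{-1}\sum_a\sqrt{\lambda_a}\,g_a*v_a$, where the taps of $g_a$ are entries of the $G_m$. Cauchy–Schwarz therefore yields

$$|A\mu|^2+|A^T\mu|^2\le\frac{C\varepsilon^2}n\sum_m|G_m|^2.$$

Together with the variance bound for $w^TAw$, this gives $\operatorname{Var}(y^TAy|\mathcal F)\le(C/n)\sum_m|G_m|^2$.

For a test at one frequency, $\sum_m|G_m|^2=(2M+1)|h[f]|^2$. For the test $\langle h,\widehat S\rangle$, Parseval's identity and $F>2M$ give $\sum_m|G_m|^2\le\|h\|^2$. Adding (13) shows that the size is at most $C\sqrt{ML/n}\le\sigma$. ∎

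For the analysis, replace $\widehat S$ by $\bar S$ on the exceptional event of each block. This changes the algorithm only on negligible events, and Lemma 3.2 then holds almost surely.

**Lemma 3.3.** Let $\mathcal F$ be the $\sigma$-field at the start of (4), and let the sets $\mathcal A_l$ be $\mathcal F$-measurable with $|\mathcal A_l|\le\kappa$. Let $\bar X$ have columns $\bar S_{\mathcal A_l}^{-1}e_l$. If $\|\bar X[f]\|_{\rm op}\le2$ for all $f$, then $X^{(T)}-\bar X$ has size $9\sigma$ given $\mathcal F$.

*Proof.* The error $\Xi^{(q)}=X^{(q)}-\bar X$ satisfies

$$\Xi^{(q)}=\mathcal P\big((I-\eta\bar S)\Xi^{(q-1)}\big)-\eta\,\mathcal P\big((\widehat S^{(q)}-\bar S)X^{(q-1)}\big),$$

and $\|I-\eta\bar S\|_{\rm op}\le1-\eta/2$. Suppose that $\Xi^{(q-1)}$ has size $\tau$. By (R3), rule (R2) applies to $Y=X^{(q-1)}$ with $a=2+\sqrt\kappa\,\tau$. Thus $\Xi^{(q)}$ has size

$$(1-\eta/2)\tau+\eta\sigma(2+\sqrt\kappa\,\tau)\le(1-\eta/4)\tau+2\eta\sigma .$$

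Since $\omega\ge1/M$, the initial error has size $2\sqrt{2sM}$. After $T$ steps the size is at most $8\sigma+2\sqrt{2sM}(1-\eta/4)^T\le9\sigma$. ∎

The operator norm condition always holds for a single column.

**Proposition 3.4.** Suppose that the support sets used in (a), (b) or (c) are determined by earlier blocks and have at most $\kappa$ elements. In (c), suppose also that the neighborhoods supplied are correct. Outside a negligible event, the measured value is within $\rho/20$ of $\|g\|$.

*Proof.* Define $\bar g$ by replacing every $\widehat S$ by $\bar S$, and every output of (4) by the corresponding $\bar X$. Use bars likewise for $u,v,b$. Put $\varepsilon'=\varepsilon/(1-\varepsilon)$.

We first show that $\|\bar g-g\|\le\rho/40$. In (a) and (b), with $u=S_{\mathcal A}^{-1}e_i$,

$$\bar u-u=S_{\mathcal A}^{-1}\Delta\bar u,\qquad \bar S\bar u-Su=(SS_{\mathcal A}^{-1}-I)\Delta\bar u .$$

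Since $\|SS_{\mathcal A}^{-1}\|_{\rm op}\le\sqrt U$, both have norm at most $(1+\sqrt U)\varepsilon'\le\rho/40$.

In (c), the column $K_l$ is supported on $\mathcal A_l$, so $\bar X_l-K_l=\bar S_{\mathcal A_l}^{-1}\Delta K_l$. Summing over columns gives

$$|\bar X-KI_{\mathcal L}|\le\varepsilon'$$

at every frequency. In particular, Lemma 3.3 applies. Let $b$ be the part of $K_j$ supported on $\mathcal L$, so that $|\bar b-b|\le\varepsilon'$. We have $e_j=\bar SK_j+\Delta K_j$, and $K_j-b$ is supported on $\mathcal H$. Hence

$$\bar g=K_{ij}+\bar v^H\bar S(b-\bar b)+\bar v^H\Delta K_j .$$

As $|\bar S\bar v|^2\le(U+\varepsilon)/(1-\varepsilon)$, the error is at most $(1.02\sqrt U+1)\varepsilon'\le\rho/40$.

Next we show that $\hat g-\bar g$ has size $\tau=C(\sigma+\sqrt d\,\sigma^2)$. For (a), this is Lemma 3.3. For (b), apply the three rules to

$$\widehat S\hat u-\bar S\bar u=(\widehat S-\bar S)\hat u+\bar S(\hat u-\bar u).$$

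For (c), write

$$\hat g-\bar g=(\hat v-\bar v)^H(e_j-\bar S\bar b)-\hat v^H\bar S(\hat b-\bar b)-\hat v^H(\widehat S-\bar S)\hat b.$$

The vector $\hat b$ is supported on $\mathcal N_j$. By (R3), the root mean square norms of $\hat v[f]$ and $\hat b[f]$, conditional on the blocks preceding their computation, are at most $2+9\sqrt\kappa\,\sigma\le5$ and $2+9\sqrt d\,\sigma$. The first two terms thus have size $C\sigma$. Two applications of (R2) give size $5\sigma(2+9\sqrt d\,\sigma)$ for the third.

Finally, let $Z=\operatorname{Re}\langle\hat g,\hat g'\rangle$. Then

$$Z-\|\bar g\|^2=\operatorname{Re}\langle\hat g-\bar g,\bar g\rangle+\operatorname{Re}\langle\hat g,\hat g'-\bar g\rangle .$$

The copy $\hat g$ is known before $\hat g'$ is computed, so the conditional root mean square of this difference is at most $\sqrt\omega\,\tau(2\|\bar g\|+\tau)$. By (12), both $\omega\tau^2$ and $\sqrt\omega\,\tau^2$ are at most $Cc_0\rho^2$. The root mean square is therefore at most $C\sqrt{c_0}\,\rho(\|\bar g\|+\rho)$.

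If $\max\{Z,0\}^{1/2}$ differs from $\|\bar g\|$ by more than $\rho/40$, then

$$|Z-\|\bar g\|^2|\ge\frac\rho{40}\max\Big\{\|\bar g\|,\frac\rho{40}\Big\}.$$

For small $c_0$, Chebyshev's inequality bounds the probability of this event by $1/4$, conditionally on all earlier repetitions. By the Azuma–Hoeffding inequality, the median fails with probability at most $e^{-J/8}$. ∎

*Finding the neighborhoods.* Fix $i\in\mathcal A\subseteq\mathcal V$. Put $u=S_{\mathcal A}^{-1}e_i$ and

$$r=e_i-Su,\qquad \mathcal Y=\mathcal N_i\setminus\mathcal A,\qquad \mathcal D(\mathcal A)=\langle K_i-u,S(K_i-u)\rangle .$$

Write $r_{\mathcal J}$ for the part of $r$ supported on $\mathcal J$. For $j\notin\mathcal A$, the target of statistic (b) is $-r_j$.

**Lemma 3.5.** We have $\mathcal D(\mathcal A)\le1$ and, for every set $\mathcal J$,

$$\|r_{\mathcal Y}\|^2\ge\mathcal D(\mathcal A)\ge|\mathcal Y|\rho^2,\qquad \mathcal D(\mathcal A\cup\mathcal J)\le\mathcal D(\mathcal A)-\|r_{\mathcal J}\|^2/U .$$

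If $\mathcal Y=\emptyset$, then $u=K_i$ and $r=0$.

*Proof.* The residual $r=S(K_i-u)$ vanishes on $\mathcal A$. Hence $u$ minimizes $\langle K_i-v,S(K_i-v)\rangle$ over sequences $v$ supported on $\mathcal A$. Taking $v=0$ gives $\mathcal D\le1$. Taking $v=u+r_{\mathcal J}/U$ on the enlarged support gives the stated decrease.

By (2), $\mathcal D\ge\|(K_i)_{\mathcal Y}\|^2\ge|\mathcal Y|\rho^2$. Also,

$$\mathcal D=\langle K_i,r\rangle\le\|(K_i)_{\mathcal Y}\|\,\|r_{\mathcal Y}\|\le\sqrt{\mathcal D}\,\|r_{\mathcal Y}\|.$$

The remaining claims follow. ∎

Suppose now that all measurements are within $\rho/20$ of their targets, and let $i$ have degree at most $k$. In a round of Step 2 with $\mathcal Y\ne\emptyset$, let $\mathcal J$ contain the $|\mathcal Y|$ nodes with the largest measurements. These nodes are all added, and

$$\|r_{\mathcal J}\|\ge\|r_{\mathcal Y}\|-\sqrt{|\mathcal Y|}\,\rho/10\ge0.9\sqrt{\mathcal D}.$$

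Thus $\mathcal D$ shrinks by the factor $1-0.81/U$. After $Q$ rounds $\mathcal D<\rho^2$, which forces $\mathcal N_i\subseteq\mathcal A_i$.

For a node of any degree, Lemma 3.5 shows that Step 3 puts $i$ in $\mathcal L$ exactly when $\mathcal N_i\subseteq\mathcal A_i$. In that case statistic (a) has target $K_{ji}$, so $\mathcal N_i$ is found exactly.

Every node in $\mathcal H$ has degree above $k$. If $k=d$, there is no such node. Otherwise $|\mathcal H|\le2s/k\le2k\le\kappa$. Proposition 3.4 then applies to Step 4, which decides all remaining pairs correctly.

*The main result.* The algorithm uses two blocks of length $n_0$ and at most $2J(2T+1)(Q+3)\le CL^3$ blocks of length $n$. A union bound over the exceptional events proves the following.

**Theorem 3.6.** Let $x[t]$ be a zero-mean stationary Gaussian process satisfying (2) and Assumptions 2.1–2.3. There is a constant $C$, depending only on $U$, such that Algorithm 1 returns $\mathcal E$ with probability at least $1-\delta$ whenever

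$$N\ge C\left[\frac{\ell+\sqrt{M\ell}}{\rho^2}+L^5\left(\frac{\sqrt M}{\rho^2}+\frac{\sqrt d\,M^{3/4}}{\rho}+M\min\{d,\sqrt s\}\right)\right].$$

The factor $L^5$ can offset the gain over (1) only when $sM$ is itself polylogarithmic. In that case one can follow Step 1 by inverting a single estimate $\widehat S$ on $\mathcal V$, with block length $Cs^2ML/\rho^2$. By (6) and (9), $\|\widehat S-S\|_{\rm op}\le\rho/4$. The inverse is then within $\rho/3$ of $K$, and thresholding at $\rho/2$ succeeds. For fixed $\delta$, the better of the two procedures never needs more than the order in (1).

## 4. Necessary Sample Size

In this section $\delta=1/4$, and constants may also depend on a fixed exponent $\gamma$.

**Theorem 4.1.** For all $U>1$ and $\gamma\ge1$ there are $c,\rho_0>0$ with the following property. Let $\rho\le\rho_0$ and $M\le\rho^{-\gamma}$. If some method recovers $\mathcal E$ with probability at least $3/4$ for every Gaussian process satisfying (2) and Assumptions 2.1–2.3, then

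$$N\ge c\left[\frac{\log p+\sqrt{M\log p}}{\rho^2}+\frac1{L^2}\left(\frac{\sqrt d\,M^{3/4}}{\rho}+M\min\{d,\sqrt s\}\right)\right].$$

*Proof.* A sample size is insufficient if there are two priors on admissible processes, supported on different graphs, whose data distributions have total variation (TV) distance below $1/2$. We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

Choose $\alpha=\alpha(U)\in(0,1/8]$ with $\sqrt U(1\pm2\alpha)^2\in[1,U]$. Every process below is standard white noise $w[t]$ passed through a filter $U^{1/4}(I+G(\theta))$ with $\|G(\theta)\|_{\rm op}\le2\alpha$. Then (2) holds, and

$$K=U^{-1/2}(I+G)^{-H}(I+G)^{-1}.$$

We drop the known factor $U^{1/4}$ from the observations. Components not mentioned are independent white noise.

*A single edge.* Take $x_1=w_1$ and $x_2[t]=\sqrt{1-\alpha^2}\,w_2[t]+\alpha w_1[t-M]$. This process is admissible and has an edge, but any $M$ consecutive samples are distributed as white noise. Hence $N>M$. Put $N'=N+M\le2N$.

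Next take $x_2=w_2+g*w_1$, where $g[1],\dots,g[M]$ are independent and equal to $\pm a/\sqrt M$, with $a=\sqrt U\rho$. Then $\|K_{12}\|=\rho$. We may reveal the whole $N'$-periodic version of this process, since $N$ consecutive samples of it have the original distribution. Condition the signs on

$$\sup_\theta|g(\theta)|\le\alpha,\qquad \sum_{f\in[N']}|g(f/N')|^4\le CN'a^4 .$$

Because $a\sqrt{\log(2M)}$ is small, Hoeffding's and Markov's inequalities give this event probability at least $0.99$.

For two such filters, with circulant matrices $C_g,C_{g'}$, let $W$ be the symmetric part of $C_g^TC_{g'}$. The inner product of their likelihood ratios with respect to white noise is

$$\det(I-2W)^{-1/2}\le e^{\operatorname{tr}W+2|W|^2}\le\exp\Big(N'\sum_mg[m]g'[m]+CN'a^4\Big).$$

The second moment of the mixture likelihood ratio is therefore at most

$$1.03\cosh(N'a^2/M)^Me^{CN'a^4}\le1.03\exp\big(C\min\{N\rho^2,N^2\rho^4/M\}\big).$$

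If $N\le c\rho^{-2}(\log p+\sqrt{M\log p})$, this is at most $1.03p^{1/4}$. Placing the edge uniformly on one of $\lfloor p/2\rfloor$ disjoint pairs gives $\chi^2\le(1.03p^{1/4}-1)/\lfloor p/2\rfloor<1$. Thus

$$N\ge c\rho^{-2}\big(\log p+\sqrt{M\log p}\big).\tag{14}$$

Since $\Psi\le3M/\rho^2$, the theorem follows if $M\le CL$ or $N\ge M/\rho^2$. We exclude these cases from now on.

*Reduction to independent bands.* Let $\Lambda=\lceil CL\rceil$ and $B=\lfloor M/(50\Lambda)\rfloor$, so that $B\ge cM/L$. Convolve the indicator of $[1/8,7/8]$ with $\Lambda$ centered uniform densities of width $1/(4\Lambda)$. The result $\psi$ is supported on $[0,1]$, equals one on $[1/4,3/4]$, and satisfies $|\psi^{(j)}|\le(8\Lambda)^j$ for $0\le j\le\Lambda$.

Divide $[0,1/2]$ into $3B$ equal bands, and let $\psi_b$ be $\psi$ rescaled to band $b$. For real matrices $G_b$ of operator norm at most $2$, acting on a common set of at most $2s$ nodes, put

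$$G(\theta)=\alpha\sum_{b=1}^{3B}\psi_b(|\theta|)G_b,\qquad|\theta|\le1/2 .$$

Integrating by parts $\Lambda$ times gives $\|R[m]\|_{\rm op}\le C(16\Lambda B/|m|)^\Lambda$. Hence

$$\sum_{|m|>M}\|R[m]\|_{\rm op}\le CMe^{-\Lambda},\tag{15}$$

and Assumption 2.3 holds. The middle half of each band contains at least $F/(24B)$ grid points. Consequently,

$$|K_{ij}|\ge z\text{ on the middle halves of }B\text{ bands}\quad\Longrightarrow\quad\|K_{ij}\|\ge z/5.\tag{16}$$

Compare the data with $N$ samples of the periodic process whose ACF is $\sum_jR[m+jN']$. Only lags beyond $M$ are aliased. By (15), the two covariance matrices differ by at most $C\sqrt{sN}Me^{-\Lambda}$ in Frobenius norm. Their eigenvalues are bounded below, so Pinsker's inequality bounds the TV distance by $0.01$.

The Fourier coefficients of the periodic process at frequencies in $[0,1/2]$ are independent. Their real and imaginary parts are also independent, because $S$ is real. Band $b$ thus supplies, after rescaling, at most $\nu=\lfloor N/B\rfloor$ vectors

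$$(I+\alpha\psi_tG_b)w_t,\tag{17}$$

with known $\psi_t\in[0,1]$ and independent standard Gaussian $w_t$. We pad each band to exactly $\nu$ vectors by taking $\psi_t=0$. Note that $\nu\ge50\Lambda$.

In both constructions below, the first $2B$ matrices are fixed and common to the two priors. They ensure that all edges other than $\{1,2\}$ are strong enough. The last $B$ matrices are drawn independently, and only these bands can distinguish the priors.

*Two hubs.* Let $D=\lfloor c_1d\rfloor$ with $c_1$ small. If $8\nu>D$, then $N\ge cdB$. The geometric mean of this bound and (14) is at least $c\sqrt d\,M^{3/4}/(\rho\sqrt L)$, which suffices. So assume $\lambda:=8\nu/D\le1$.

Take hubs $1,2$ and $D$ pairs of leaves. The only nonzero entries of $G_b$ lie in the leaf rows of columns $1$ and $2$. Call these columns $a,a'\in\mathbb R^{2D}$. Since $G_b^2=0$, in band $b$ we have

$$\sqrt U K=I-\alpha\psi_b(G_b+G_b^T)+\alpha^2\psi_b^2G_b^TG_b.$$

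No two leaves are adjacent, and $\sqrt UK_{12}=\alpha^2\psi_b^2\,a^Ta'$.

In the first $B$ bands let $a=\mathbf 1/\sqrt{2D}$ and $a'=0$. In the next $B$ bands exchange their roles. By (16) and $d\le\rho^{-2}$, all hub–leaf edges have strength at least $\rho$. The graph has at most $4D+1\le d$ edges.

For each remaining band, write $u(\varphi)=(\cos\varphi,\sin\varphi)$. The entries of $(a,a')$ on one leaf pair are $D^{-1/2}$ times

$$v=\big(u(\varphi),u(\varphi+\zeta\vartheta)\big)\in\mathbb R^4.$$

The uniform angle $\varphi$ and uniform sign $\zeta$ are drawn independently for each pair. Then $a^Ta'=\cos\vartheta$.

Under the first prior, $\vartheta=\pi/2$, and $\{1,2\}$ is not an edge. Under the second, $\vartheta=\pi/2\pm\tau$, with one uniform sign per band and $\tau=C\rho$. Then (16) gives $\|K_{12}\|\ge\rho$.

The hub coordinates in (17) have the same law under both priors and are independent of $G_b$. Their total squared norm is at most $8\nu$ in every random band, except with probability $Be^{-\nu}\le0.01$. Condition on hub values with this property. A leaf pair is observed as $Yv$ plus standard noise, with $Y$ known and $Y^TY\preceq\lambda I$. This observation can be simulated from $\sqrt\lambda\,v+\mathcal N(0,I_4)$, so it suffices to treat the latter.

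Let $q_\vartheta$ be its density relative to $\mathcal N(0,I_4)$, and let $\|\cdot\|_2$ refer to that measure. Jensen's inequality gives $q_\vartheta\ge e^{-\lambda}$. With $T_j(\vartheta)=\mathrm E\,v^{\otimes j}$,

$$\Big\|\sum_iz_iq_{\vartheta_i}\Big\|_2^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\Big|\sum_iz_iT_j(\vartheta_i)\Big|^2$$

for real coefficients $z_i$. The odd tensors vanish, $T_2$ is affine in $\cos\vartheta$, and the first two derivatives of $T_j$ have norm at most $j^22^{j/2}$. Write $q_0,q_\pm$ for the densities at $\pi/2$ and $\pi/2\pm\tau$. Then

$$\|q_\pm-q_0\|_2^2\le C\tau^2\lambda^2,\qquad \Big\|\frac{q_++q_-}2-q_0\Big\|_2^2\le C\tau^4\lambda^4 .$$

In the second bound the term $j=2$ cancels exactly.

For independent uniform signs $\varsigma,\varsigma'$, let

$$Z=\int\frac{(q_\varsigma-q_0)(q_{\varsigma'}-q_0)}{q_0}\,d\mathcal N(0,I_4).$$

The preceding bounds give $|Z|\le C\tau^2\lambda^2$ and $\mathrm EZ\le C\tau^4\lambda^4$. When $D\tau^2\lambda^2$ is small, the divergence in one band is

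$$\chi^2=\mathrm E(1+Z)^D-1\le D\,\mathrm EZ+D^2\,\mathrm EZ^2\le\frac{C\rho^4N^4}{D^2B^4}.$$

If $N\le c\sqrt D\,B^{3/4}/\rho$, then $D\tau^2\lambda^2$ is indeed small, and the divergence over all $B$ bands is below $0.01$. Including the exceptional event and the periodic approximations, the TV distance stays below $1/2$. In either case we have shown

$$N\ge c\sqrt d\,M^{3/4}/(\rho L).\tag{18}$$

*A clique.* Suppose that $N\le c_2kM/L^2$ with $c_2$ small. Then $1\le\nu\le Cc_2k/L$, so $k/L$ is large. Take $q$ nodes, where $q$ is the largest number of the form $2^j+1$ not exceeding $c_1k$. The complete graph on these nodes satisfies Assumption 2.2.

In the first $B$ bands, let $G_b$ be the normalized symmetric Sylvester–Hadamard matrix on the nodes other than $1$. In the next $B$ bands, omit node $2$ instead. On the nodes involved $G_b^2=I$, and hence

$$(I+\alpha G_b)^{-2}=\frac{(1+\alpha^2)I-2\alpha G_b}{(1-\alpha^2)^2}.$$

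By (16), every pair except $\{1,2\}$ has strength at least $2\alpha/(5\sqrt{Uq})\ge\rho$. In these bands $K_{12}=0$.

Let $r=2r'+2$ be the largest even integer with $\alpha^r\ge5\sqrt U\rho$. Then $c\log(1/\rho)\le r'\le CL$. Among the $q$ nodes choose disjoint layers $0,\dots,r$ of $h=\lfloor q/(r+1)\rfloor$ nodes each. Put node $1$ first in layer $0$ and node $2$ first in layer $r$.

Since $\nu B\le N\le\rho^{-\gamma-2}$, we can choose a constant $\beta\le1/3$, and then $c_2$, so that

$$(2\beta)^{r'}\le\frac1{100\nu B},\qquad \nu\le\beta(h-1).\tag{19}$$

In each remaining band, $G_b$ maps layer $j-1$ to layer $j$ by an orthogonal matrix $O_j$, for $j\in[r]$, and is zero elsewhere. Expanding $(I+\alpha\psi_bG_b)^{-1}$ gives

$$\sqrt UK_{21}=(-\alpha\psi_b)^r\,e_1^TO_r\cdots O_1e_1 .$$

For a unit vector $y\in\mathbb R^h$, draw $O_1,\dots,O_{r-1}$ independently from Haar measure. Draw $O_r$ uniformly subject to $O_r\cdots O_1e_1=y$. The choice $y=e_2$ gives no edge $\{1,2\}$. The choice $y=e_1$ gives an edge of strength at least $\rho$.

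Reveal all noise vectors in (17), together with $O_jW_j$, where $W_j\in\mathbb R^{h\times\nu}$ holds the noise in layer $j-1$. The observations are functions of these data. Let $\mathrm P_y$ be their law in one band, and let $\mathrm P_*$ be their law when all $O_j$ are independent Haar matrices. We compute $\chi^2(\mathrm P_y,\mathrm P_*)$.

We use the following facts on spherical harmonics [21, Ch. 1]. The space $\mathbb H_m$ of harmonics of degree $m$ on the sphere in $\mathbb R^h$ carries an irreducible representation $\pi_m$ of the orthogonal group. Its dimension is $N_m\ge\binom{m+h-2}m$. Its reproducing kernel $z_m$ at $e_1$ has squared norm $N_m$. The homogeneous polynomials of degree $m$ are the direct sum of $\mathbb H_m$ and $|x|^2$ times those of degree $m-2$.

A polynomial invariant under the subgroup fixing a $\nu$-dimensional subspace pointwise is a polynomial in the $\nu$ coordinates of that subspace and in $|x|^2$. The invariant subspace of $\mathbb H_m$ therefore has dimension $a_m=\binom{m+\nu-1}m$.

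Let $\Pi_j$ project onto this invariant subspace for the span of $W_j$. Under $\mathrm P_*$, the $O_j$ are conditionally independent given the data, and each is uniform on a coset of the corresponding subgroup. Thus

$$\mathrm E\{\pi_m(O_j)\mid\text{data}\}=\pi_m(O_j)\Pi_j.$$

These operators are independent across $j$. Schur's lemma gives $\mathrm E\Pi_j=\lambda_mI$, where $\lambda_m=a_m/N_m$. The degree $m$ component of the conditional law of $O_r\cdots O_1e_1$ is

$$\pi_m(O_r)\Pi_r\cdots\pi_m(O_1)\Pi_1z_m,$$

and its expected squared norm is $N_m\lambda_m^r$.

We show below that these numbers are summable. The conditional law then has a square-integrable density on the sphere. By Bayes' rule, its value at $y$ is $d\mathrm P_y/d\mathrm P_*$ for almost every $y$. Rotating $O_r$ shows that $\chi^2(\mathrm P_y,\mathrm P_*)$ does not depend on $y$. Parseval's identity therefore yields, for every $y$,

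$$\chi^2(\mathrm P_y,\mathrm P_*)=\sum_{m\ge1}N_m\lambda_m^r=\sum_{m\ge1}(a_m\lambda_m^{r'})\,\lambda_m^{r'}\,\lambda_m.\tag{20}$$

To bound the sum, use

$$a_m=\prod_{i=0}^{m-1}\frac{\nu+i}{1+i},\qquad \lambda_m\le\prod_{i=0}^{m-1}\frac{\nu+i}{h-1+i}.$$

Each factor in the resulting bound for $a_m\lambda_m^{r'}$ is at most one. For $i\le\nu$, it is at most $\nu(2\beta)^{r'}$. For $i>\nu$, use $(\nu+i)^2\le(1+i)(h-1+i)$, which follows from $h-1\ge3\nu$. Furthermore $\lambda_m\le\beta$, and $h-1\ge\nu+2$ gives

$$\sum_{m\ge1}\lambda_m\le\sum_{m\ge1}\frac{\nu(\nu+1)}{(\nu+m)(\nu+m+1)}=\nu .$$

By (19), the sum (20) is at most $\nu\beta^{r'}\le1/(100B)$.

Over $B$ bands, each of the two priors is thus within TV distance $0.06$ of $\mathrm P_*^{\otimes B}$. Including the periodic approximations, their distance is below $1/2$, a contradiction. Hence $N\ge ckM/L^2$. Together with (14) and (18), this proves the theorem. ∎

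Theorems 3.6 and 4.1 determine the optimal sample size up to powers of $\log(sM/\rho)$, and up to a constant when $p$ is large enough for the first term in Theorem 3.6 to dominate. We have not optimized these powers or the dependence on $U$. The upper bound holds for every $M$, but we do not claim that it is sharp when $M$ grows faster than every power of $1/\rho$.
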